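# Compressed Hessians and the $\Theta(n^2\log(1/\varepsilon))$ Communication Cost of High-Accuracy Convex Optimization on Two Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hessian has $n^2$ entries, so distributed second-order methods compress it or update it lazily. We determine how much communication this can save in the worst case. Two machines each hold a convex function from $[-1,1]^n$ to $[0,1]$ and must minimize the sum to accuracy $\varepsilon$. For large $n$ and $\varepsilon\le n^{-100}$, we prove that every randomized protocol exchanges $\Omega(n^2\log(1/\varepsilon))$ bits, with any number of rounds. The bound holds already for least squares, where sending the uncompressed matrix is therefore optimal up to a constant factor. We match it for general convex functions by a deterministic Newton method with lazy, compressed Hessians and unrestricted local computation. In this accuracy range, the two results close the gap left by Tsitsiklis and Luo in 1987.

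## 1 Introduction

We study the problem
$$\min_{x\in[-1,1]^n} f(x)=f_1(x)+f_2(x),\tag{1}$$
where the convex function $f_i$ is known only to machine $i$. The cost of a method is the number of bits that the machines exchange.

Gradient methods send short messages, but need many of them on ill-conditioned problems. Newton's method is much less sensitive to conditioning, but each iteration involves an $n\times n$ matrix. Inexact Hessians offer a compromise. Shestakov et al. (2025) show that a regularized Newton method keeps its rates when the Hessian error is controlled by the gradient norm. They count compressed Hessians among the usable estimators, and they propose lazy or compressed updates in distributed settings as a next step.

Such guarantees say how accurate the estimate must be. They leave open how many bits an accurate estimate costs, and whether a better method could avoid that cost. For example, can compression solve ill-conditioned problems for the price of a few gradients?

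Answering this requires a lower bound that allows arbitrary messages. Tsitsiklis and Luo (1987) posed this problem. For Lipschitz convex functions, they placed the deterministic complexity of (1) between $\Omega(n\log\frac1\varepsilon)$ and $O(n^2\log\frac1\varepsilon\log\frac n\varepsilon)$. Their lower bound is the cost of writing down the answer. We show that the true cost is $n$ times larger.

## 2 Our contribution

To our knowledge, earlier lower bounds for (1) that exceed the length of the answer restrict the protocol. Arjevani and Shamir (2015) prove an $\Omega(n^2)$ bound for one round. Alistarh and Korhonen (2020) allow any protocol, but point out that their technique gains nothing from a large condition number. Vempala et al. (2020) obtain a bound quadratic in $n$ for a different task, the exact solution of linear systems. We prove the following.

1. **A lower bound for all protocols.** For large $n$ and $\varepsilon\le n^{-100}$, problem (1) requires $\Omega(n^2\log\frac1\varepsilon)$ bits, even for consistent least squares (Theorem 1).
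2. **A limit on Hessian compression.** For large $n$, least squares with condition number $\kappa\ge n^{50}$ and accuracy $\varepsilon\le\kappa^{-2}$ requires $\Omega(\log\kappa)$ bits per entry of the Hessian (Corollary 1).
3. **A matching method.** A Newton method with lazy rank-one Hessian corrections solves (1) with $O(n^2\log\frac n\varepsilon)$ bits. It needs no smoothness, but its local computations are not claimed to be efficient (Theorem 2).

| Reference | Lower bound | Any | Rand | Add | Upper bound for general convex $f_i$ |
|---|---|---|---|---|---|
| Tsitsiklis and Luo (1987) | $n\log\frac1\varepsilon$ | ✓ | ✗ | ✓ | $n^2\log^2\frac1\varepsilon$ |
| Arjevani and Shamir (2015) | $n^2$ | ✗ | ✓ | ✓ | none |
| Alistarh and Korhonen (2020) | $n\log\frac1\varepsilon$ | ✓ | ✓ | ✓ | none |
| Vempala et al. (2020) | $\tilde\Omega(n^2\ell)$ | ✓ | ✓ | ✗ | none |
| **This paper** | $n^2\log\frac1\varepsilon$ | ✓ | ✓ | ✓ | $n^2\log\frac1\varepsilon$ |

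*Table 1. Bits for two machines and $\varepsilon\le n^{-100}$. "Any" means arbitrary messages and rounds, "Rand" means randomized protocols, and "Add" means additive accuracy $\varepsilon$. The word length of the data is $\ell$.*

## 3 Family of related methods and bounds

### 3.1 Methods

**Inexact and lazy Hessians.** Doikov et al. (2023) reuse one Hessian for many steps. Optimal or nearly optimal oracle complexities are now known for inexact Hessians (Chen et al., 2026) and for lazy ones (Zhang et al., 2026). These results count oracle calls rather than bits.

**Compressed Hessians.** Islamov et al. (2021) and Safaryan et al. (2021) learn local Hessians from compressed corrections, and obtain local rates that do not depend on conditioning. Our method also sends corrections. They are chosen greedily, in the spirit of Rodomanov and Nesterov (2021), and analyzed with the potential of Byrd and Nocedal (1989).

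**Interior-point methods.** Amortizing matrix updates along a central path goes back to Karmarkar (1984). Ghadiri et al. (2024) use inverse maintenance to reduce communication in linear programming. For nonsmooth convex functions with $\ell$-bit subgradients, they obtain $O(n^2\ell\log\frac n\varepsilon)$ bits.

### 3.2 Lower bounds

**Restricted algorithms.** Arjevani and Shamir (2015) and He et al. (2023) bound the number of rounds for structured classes of methods. These classes do not allow arbitrary encodings of a Hessian.

**Exact solutions.** Solving an $\ell$-bit system exactly corresponds in general to $\log\frac1\varepsilon$ of order $n\ell$. In terms of $\varepsilon$, the bound of Vempala et al. (2020) is therefore of order $n\log\frac1\varepsilon$.

**Inner products.** Ghadiri et al. (2024) derive lower bounds linear in $n$ from the difficulty of computing one inner product to high precision. Our instances use a matrix product in a similar role.

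### 3.3 Borrowed tools

The link between protocols and nonnegative factorizations is classical (Yannakakis, 1991). Conditioning correlated inputs to make them independent, and then applying a chain rule, follows Razborov (1992) and Bar-Yossef et al. (2004). Lemma 6 adapts the tensor-power argument for moments of coherent states (Sugita, 2002). Our algorithm uses the canonical barrier (Hildebrand, 2014; Fox, 2015). The property we need from it is called strong self-concordance by Laddha et al. (2020).

## 4 Optimal communication

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For matrices, $\langle S,T\rangle=\operatorname{tr}S^*T$. The optimal value of (1) is $f_*$.

**Assumption 1.** Each $f_i:[-1,1]^n\to[0,1]$ is convex and continuous.

**Assumption 2.** The machines share a random string. This string and the bits sent so far determine who speaks next and when to stop. Each bit is an arbitrary measurable function of the sender's input, the earlier bits and the random string. At the end, machine 1 outputs a point $\hat x$ in the same way. The cost is the maximum number of bits sent.

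A protocol *solves* an instance if $f(\hat x)-f_*\le\varepsilon$ with probability at least $2/3$. The lower bound requires success only on the following instances.

**Assumption 3.** Each $f_i(x)=\|A_ix-b_i\|^2$, with $\|A_i\|\le1/n$ and $\|b_i\|\le1/n$. The stacked matrix $A$ is square, and with the stacked vector $b$ it satisfies
$$\sigma_{\min}(A)\ge\varepsilon^{1/4},\qquad\|A^{-1}b\|\le1.$$

For $n\ge4$, these functions satisfy Assumption 1 and are $(4/n)$-Lipschitz in the maximum norm. Their Hessians are constant, the Gauss–Newton approximation is exact, and $f_*=0$.

### 4.1 Lower bound

We first describe the three steps of the proof. The details are in Appendix A.

- **From a protocol to a determinant.** The right-hand sides whose solutions lie in the unit ball fill a volume proportional to $|\det A|$. Splitting this volume by transcript approximates $|\det A|$ by a short sum of products $p_r(A_1)q_r(A_2)$ with nonnegative factors.
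- **One hard problem at every scale.** We choose $A$ with $|\det A|$ proportional to $|\det U^*V|^2$, where $U,V$ are Gaussian. The matrix $U^*V$ is hidden at scale $s=\varepsilon^{1/8}$ in a product $X^*Y$ of the machines' data. For every splitting $s=\alpha\beta$, we can regard $U$ as the digit of $X$ at scale $\alpha$, and $V$ as the digit of $Y$ at scale $\beta$. There are $\Theta(\log\frac1\varepsilon)$ such pairs of digits, and a short sum carries little information about one of them.
- **Little information reaches only low degrees.** At that scale, most of the sum is almost uncorrelated with the high-degree part of $|\det U^*V|^2$. But this function has equal weight in every degree, which gives a contradiction.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon\le n^{-100}$. Every protocol as in Assumption 2 that solves all instances in Assumption 3 has cost at least $c\,n^2\log(1/\varepsilon)$.*

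The Hessians in Assumption 3 have condition number at most $\varepsilon^{-1/2}$. Applying the theorem with accuracy $\kappa^{-2}$ gives the next statement.

**Corollary 1.** *Let $n\ge n_0$, $\kappa\ge n^{50}$ and $\varepsilon\le\kappa^{-2}$. Solving all least-squares instances of (1) whose Hessian has condition number at most $\kappa$ costs $\Omega(n^2\log\kappa)$ bits.*

Under Assumption 3, machine 2 can simply send its data with $O(\log\frac1\varepsilon)$ bits per entry. By Theorem 1, no combination of sketching, quantization and interaction improves on this by more than a constant factor in the worst case.

### 4.2 Proposed algorithm

A general convex function cannot be transmitted in this way, and here compression does help. A path-following method takes $O(\sqrt n\log\frac n\varepsilon)$ Newton steps. We maintain its Hessians with $O(n^{3/2})$ bits per step on average.

Let $N=n+2$, $y=(x,t_1,t_2)$, and
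$$K_i=\{y:\ x\in(-1,1)^n,\ t_1,t_2\in(0,4),\ t_i>f_i(x)\}.$$
Problem (1) amounts to minimizing $\langle\bar a,y\rangle=t_1+t_2$ over $K_1\cap K_2$. Machine $i$ equips $K_i$ with the barrier $\phi_i$ given by the following consequence of known results. Here $\|h\|_y^2=h^\top\nabla^2\phi(y)h$, and $\|\cdot\|_y^*$ is the dual norm.

**Lemma 1.** *Every nonempty bounded open convex set in $\mathbb R^N$ has a smooth barrier $\phi$ with positive definite Hessian such that*
$$\big\|\nabla^2\phi(y)^{-1/2}\,D^3\phi(y)[h]\,\nabla^2\phi(y)^{-1/2}\big\|_F\le2\|h\|_y,\qquad\|\nabla\phi(y)\|_y^*\le\sqrt{N+1}.$$

Put $\vartheta=2(N+1)$, $\delta=1/(40\sqrt\vartheta)$ and $\eta=1/(40\sqrt{n+8})$. Fix a $1/4$-net $\mathcal V$ of the unit sphere in $\mathbb R^N$ with at most $9^N$ points.

> **Algorithm 1 (Newton method with lazy compressed Hessians).**
>
> Start from $y_0=(0,2,2)$ and $H_1=H_2=9(N+1)^2I$. For $k=0,1,\dots$:
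>
> 1. For $i=1,2$, repeat the following while $E_i=H_i^{-1/2}\nabla^2\phi_i(y_k)H_i^{-1/2}-I$ has $\|E_i\|>1/10$. Machine $i$ sends the $v\in\mathcal V$ that maximizes $|v^\top E_iv|$, together with $\sigma=-\frac1{20}\operatorname{sign}(v^\top E_iv)$. Both machines set
> $$H_i^{-1}\leftarrow H_i^{-1/2}(I+\sigma vv^\top)H_i^{-1/2}.$$
> 2. Machine $i$ sends a rounding $z_i$ of $H_i^{-1/2}\nabla\phi_i(y_k)$ with error at most $1/400$. Set $g_k=H_1^{1/2}z_1+H_2^{1/2}z_2$.
> 3. Set $y_{k+1}=y_k-(H_1+H_2)^{-1}(g_k+a_k)$.

The linear terms $a_k$ follow a public schedule. Start with $a_0=-g_0$, and multiply by $1-\delta$ at each step until $\|a_k\|\le\eta$. Then set $a_{k+1}=\eta\bar a/2$, and multiply by $1+\delta$ at each later step. Stop when $a_k=t\bar a$ with $t\ge2\vartheta/\varepsilon$, and output the $x$-part of $y_k$.

**Theorem 2.** *Under Assumption 1, for all $n\ge1$ and $0<\varepsilon\le1/2$, Algorithm 1 deterministically returns $\hat x$ with $f(\hat x)-f_*\le\varepsilon$. It uses $O(\sqrt n\log\frac n\varepsilon)$ rounds and $O(n^2\log\frac n\varepsilon)$ bits.*

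The proof is in Appendix B. Together, the two theorems determine the complexity.

**Corollary 2.** *For $n\ge n_0$ and $\varepsilon\le n^{-100}$, the deterministic and randomized communication complexities of (1) under Assumption 1 are both $\Theta(n^2\log(1/\varepsilon))$.*

## 5 Conclusion

At high accuracy, convex optimization on two machines costs as much as sending one $n\times n$ matrix at that accuracy. Least squares already forces this cost, and lazy compressed Hessians attain it for all bounded continuous convex functions.

The lower bound concerns the worst case, and its constants are far from practical. It does not exclude savings for structured or well-conditioned Hessians. We have not treated low accuracy or more than two machines, and we do not know whether Theorem 2 can be achieved with efficient local computation.

## References

- D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.
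- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.
- L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.
- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
- D. J. F. Fox. A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. *Ann. Mat. Pura Appl.*, 2015.
- W. Fulton, J. Harris. *Representation Theory: A First Course*. Springer, 1991.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
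- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297, 2023.
- R. Hildebrand. Canonical barriers on convex cones. *Math. Oper. Res.*, 2014.
- R. Islamov, X. Qian, P. Richtárik. Distributed second order methods with fast rates and compressed communication. *ICML*, 2021.
- N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
- A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. *STOC*, 2020.
- Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 1992.
- A. Rodomanov, Yu. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.*, 2021.
- M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: making Newton-type methods applicable to federated learning. arXiv:2106.02969, 2021.
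- A. Shestakov, N. Bashirov, A. Semenov, A. Gasnikov, M. Takáč, A. Beznosikov, D. Kamzolov. Adaptive regularized Newton method with inexact Hessian. arXiv:2512.08775, 2025.
- A. Sugita. Proof of the generalized Lieb–Wehrl conjecture for integer indices larger than one. *J. Phys. A*, 2002.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
- X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

## Appendix A. Missing proofs: the lower bound

Fix a protocol of cost $B$ as in Theorem 1. Let $K\ge2$ be an integer constant, chosen at the end, and put
$$m=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad d=\Big\lfloor\frac n2\Big\rfloor-2m,\qquad s=\varepsilon^{1/8},\qquad L=\lfloor2\log_2(1/s)\rfloor.$$
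We take $n_0$ so large that $m\ge2^{17}$ and $L\ge4K$. Then $Km\le d\le4Km$ and $L\ge\ln n$. The letters $C,C_1,C_2$ denote absolute constants **that do not depend on $K$**, and $C$ may change from line to line.

### A.1 From a protocol to a determinant

**Lemma 2.** *For each value $\omega$ of the random string there is a function*
$$G_\omega(A)=\sum_{r=1}^Jp_r(A_1)q_r(A_2),\qquad\ln J\le B+n\ln(3/\sqrt\varepsilon),$$
*with bounded nonnegative factors, defined for $\|A_1\|,\|A_2\|\le1/n$, such that:*

1. *$G_\omega(A)\le\sqrt e\,\det(A^\top A+9n\varepsilon I)^{1/2}$ for all such $A$;*
2. *$\mathbb E_\omega G_\omega(A)\ge\frac16|\det A|$ whenever $\sigma_{\min}(A)\ge\varepsilon^{1/4}$.*

*Proof.* Run the protocol on all inputs with $\|A_i\|,\|b_i\|\le1/n$, stopping after $B$ bits if necessary. Let $\mathbb B$ be the unit ball. Fix a $\sqrt\varepsilon$-net of $\mathbb B$, contained in $\mathbb B$, with at most $(3/\sqrt\varepsilon)^n$ points. Machine 1 finally announces the net point nearest to $\hat x$.

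For fixed $\omega$, let $r$ range over these extended transcripts, and let $z_r$ be the announced point. The inputs that produce $r$ form a product set $S_r^1\times S_r^2$. Define
$$p_r(A_1)=\operatorname{vol}\{b_1:\ (A_1,b_1)\in S_r^1,\ \|A_1z_r-b_1\|\le2\sqrt\varepsilon\}.$$
Define $q_r$ in the same way for machine 2, and divide it by $\operatorname{vol}\mathbb B$. Then $G_\omega(A)\operatorname{vol}\mathbb B$ is the volume of the set of $b$ for which both residual tests pass.

This set lies in $A\mathbb B+3\sqrt\varepsilon\,\mathbb B$, whose support function satisfies
$$\|A^\top y\|+3\sqrt\varepsilon\|y\|\le\sqrt{1+1/n}\,\big(y^\top(AA^\top+9n\varepsilon I)y\big)^{1/2}.$$
The right side is the support function of an ellipsoid. Its volume gives part 1.

For part 2, let $b=Ax_*$ with $\|x_*\|\le1-1/n$. Then Assumption 3 holds. On success, $\|A\hat x-b\|\le\sqrt\varepsilon$, so $\|\hat x-x_*\|\le\varepsilon^{1/4}\le1/n$. Hence $\hat x\in\mathbb B$ and both tests pass. Fubini's theorem gives
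$$\mathbb E_\omega G_\omega(A)\ge\tfrac23(1-1/n)^n|\det A|\ge\tfrac16|\det A|.\qquad\blacksquare$$

### A.2 The hard distribution

A *standard Gaussian* matrix has independent circular complex Gaussian entries of variance one. Let $\mu$ be the joint law of the following independent matrices:

- $X,Y\in\mathbb C^{d\times m}$ and $P\in\mathbb C^{m\times m}$, with all real and imaginary parts independent and uniform on $[-\frac12,\frac12]$;
- standard Gaussian $U,V\in\mathbb C^{d\times m}$.

Expectations and $L^p$ norms refer to $\mu$ unless stated otherwise. Define
$$Z=U^*V,\qquad F=|\det Z|^2,\qquad Q=X^*Y-P-sZ.$$
Machine 1 receives $(X,P)$ and machine 2 receives $(Y,Q)$. Machine 1 owns the first block row, and machine 2 the other rows, of
$$\mathsf A=\begin{pmatrix}-P&X^*&-I\\-Y&I&0\\-Q&0&I\end{pmatrix}
=\begin{pmatrix}I&X^*&-I\\0&I&0\\0&0&I\end{pmatrix}
\begin{pmatrix}sZ&0&0\\0&I&0\\0&0&I\end{pmatrix}
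\begin{pmatrix}I&0&0\\-Y&I&0\\-Q&0&I\end{pmatrix}.\tag{2}$$
To obtain $A\in\mathbb R^{n\times n}$, take the real form of $\mathsf A$, append a diagonal entry $1$ if $n$ is odd, and multiply by $n^{-4}$.

Suppose $\|Q\|\le n^2$. Then $\mathsf A$ and the inverses of the two triangular factors have norm at most $n^3$. Let $D$ be the real form of the middle factor, padded in the same way. For every $j$,
$$\|A\|\le1/n,\qquad|\det A|=n^{-4n}s^{2m}F,\qquad\sigma_j(A)\ge n^{-10}\sigma_j(D).\tag{3}$$

**Lemma 3.** *We have $\mathbb EF\ge(md/6)^m$ and $\|F\|_4\le5^m\mathbb EF$. The squared modulus of any minor of $Z$ has $L^2$ norm at most $\|F\|_2$.*

*Proof.* The matrix $W=(V^*V)^{-1/2}V^*U$ is an $m\times m$ standard Gaussian independent of $V$, and $F=\det(V^*V)|\det W|^2$. By Gram–Schmidt, $F$ is a product of independent unit-scale Gamma variables, with shapes $1,\dots,m$ and $d-m+1,\dots,d$.

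Hence $\mathbb EF\ge m!\,(d/2)^m\ge(md/6)^m$. Each factor has $L^4$ norm at most $24^{1/4}$ times its mean, which gives the second bound. A squared minor is distributed as the product of a subset of these factors, and every factor has $L^2$ norm at least one. $\blacksquare$

**Lemma 4.** *There is a function $G=\sum_{r=1}^Jp_r(X,P)q_r(Y,Q)$, with $J$ as in Lemma 2, such that*
$$\|G\|_2\le4\|F\|_2,\qquad\mathbb E[GF]\ge\tfrac18\|F\|_2^2.\tag{4}$$
*Its factors are bounded and nonnegative, and $q_r=0$ when $\|Q\|>n^2$.*

*Proof.* Let $G=n^{4n}s^{-2m}G_\omega(A)$ when $\|Q\|\le n^2$, and $G=0$ otherwise. Put $\tau=9n^{21}\varepsilon s^{-2}\le9n^{-54}$. Lemma 2 and (3) give
$$G\le\sqrt e\,(1+9n^{21}\varepsilon)^{n/2}\det(Z^*Z+\tau I)\le2\det(Z^*Z+\tau I).$$
The coefficient of $\tau^j$ in the determinant is a sum of at most $m^{2j}$ squared minors of $Z$. By Lemma 3, $\|G\|_2\le2\|F\|_2/(1-\tau m^2)\le4\|F\|_2$ for every $\omega$.

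Let $\mathcal E$ be the event that $\|Z^{-1}\|\le n$ and $\|Z\|\le n^2$. The quantity $F\|Z^{-1}\|_F^2$ is a sum of $m^2$ squared minors, so
$$\mathbb E[F^2;\ \|Z^{-1}\|>n]\le(m/n)^4\|F\|_2^2\le\|F\|_2^2/256.$$
The function $F^2$ is homogeneous of degree $4m$ in each of $U$ and $V$. Under the law weighted by $F^2$, the variables $\|U\|_F^2$ and $\|V\|_F^2$ are therefore independent Gamma variables of shape $md+2m\le n^2/8$. Markov's inequality gives
$$\mathbb E[F^2;\ \|Z\|>n^2]\le\|F\|_2^2/64.$$

On $\mathcal E$ we have $\|Q\|\le n^2$ and $\sigma_{\min}(A)\ge n^{-11}s\ge\varepsilon^{1/4}$, so $\mathbb E_\omega G\ge F/6$. Thus $\mathbb E_\omega\mathbb E[GF]\ge\|F\|_2^2/8$, and some $\omega$ satisfies (4). $\blacksquare$

It remains to show that (4) forces $\ln J>m^2L$.

### A.3 Low and high degrees of the determinant

Equip $\Lambda^m\mathbb C^d$ with its usual orthonormal basis. Let $\mathcal A$ be the symmetric multilinear map on $d\times d$ matrices defined by
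$$\mathcal A(u_1w_1^*,\dots,u_mw_m^*)=(u_1\wedge\dots\wedge u_m)(w_1\wedge\dots\wedge w_m)^*.$$
For $U$ with columns $u_t$, put $\rho(U)=\mathcal A(u_1u_1^*,\dots,u_mu_m^*)$. By the Cauchy–Binet formula, $F=\langle\rho(U),\rho(V)\rangle$.

For $S\subseteq[m]$ define
$$\rho_S(U',U'')=\mathcal A(E_1,\dots,E_m),\qquad E_t=\begin{cases}u'_t(u''_t)^*-I,&t\in S,\\ I,&t\notin S.\end{cases}$$
Write $\rho_{\ge k}=\sum_{|S|\ge k}\rho_S$, and abbreviate the argument $(U,U)$ to $(U)$. Then $\rho_{\ge k}(U)$ is Hermitian and $\rho_{\ge0}(U)=\rho(U)$. With $F_S=\langle\rho_S(U),\rho(V)\rangle$ and $F_{<k}=\sum_{|S|<k}F_S$, we have
$$F=F_{<k}+\langle\rho_{\ge k}(U),\rho(V)\rangle.\tag{5}$$

**Lemma 5.** *For $0\le k\le m$, we have $\|F_{<k}\|_2^2=\frac k{m+1}\|F\|_2^2$.*

*Proof.* Given $V$, the function $F_S$ depends only on the columns of $U$ indexed by $S$, and has mean zero in each of them. So the $F_S$ are orthogonal. By symmetry, $v_j=\mathbb EF_S^2$ depends only on $j=|S|$.

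Apply Gram–Schmidt to the first $t$ columns of the matrix $W$ from Lemma 3. This gives
$$\sum_{S\subseteq[t]}F_S=\mathbb E[F\mid V,u_1,\dots,u_t]=\det(V^*V)\,(m-t)!\prod_{a=m-t+1}^m\xi_a,$$
where the $\xi_a$ are independent Gamma variables of shape $a$, independent of $V$. Since $\mathbb E\xi_a^2=a(a+1)$, taking second moments yields
$$\sum_j\binom tjv_j=v_0\,\frac{m+1}{m+1-t},\qquad t=0,\dots,m.$$
This triangular system has the unique solution $v_j=v_0/\binom mj$. To check it, substitute $1/\binom mj=(m+1)\int_0^1x^j(1-x)^{m-j}dx$. Each of the $m+1$ degrees therefore contributes exactly $v_0$ to $\|F\|_2^2$. $\blacksquare$

Let $\gamma_2$ be the law of $\sqrt2$ times a standard Gaussian $d\times m$ matrix, and put
$$M_k=24^m(md)^{m/2}(m/d)^{k/2}.$$

**Lemma 6.** *Let $\tilde U\sim\gamma_2$, and let $\Gamma'$ be an independent standard Gaussian. For every operator $T$ on $\Lambda^m\mathbb C^d$ with $\|T\|_F\le1$,*
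$$\big\|\langle T,\rho_{\ge k}(\tilde U+\Gamma',\tilde U-\Gamma')\rangle\big\|_{2m}\le M_k.$$

*Proof.* There are at most $2^m$ sets $S$. It therefore suffices to bound each term with $|S|=j$ by $12^m(md)^{m/2}(m/d)^{j/2}$.

*Decoupling.* For a standard Gaussian vector $g$,
$$u'(u'')^*-I=\mathbb E_g(u'+g)(u''-g)^*.$$
In our case, $u'+g$ and $u''-g$ are the sum and difference of two independent Gaussians of variance $2$. They are thus independent, with variance $4$. Apply this to each column in $S$. By Jensen's inequality, the norm of the term is at most
$$4^j\,\big\|\langle T,\mathcal L[\chi\chi'^*]\rangle\big\|_{2m}.$$
Here $\chi$ and $\chi'$ are independent wedge products of $j$ standard Gaussian vectors, and
$$\mathcal L[\chi\chi'^*]=(m-j)!\sum_{\mathcal I\subseteq[d],\ |\mathcal I|=m-j}(\chi\wedge e_{\mathcal I})(\chi'\wedge e_{\mathcal I})^*.$$

*The norm of $\mathcal L$.* In the standard bases, $\mathcal L/(m-j)!$ has entries $0,\pm1$. It has at most $2^m$ nonzero entries per row and at most $\binom d{m-j}$ per column. By Schur's test, $T'=\mathcal L^*T$ satisfies
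$$\|T'\|_F^2\le2^m(m-j)!^2\binom d{m-j}\le2^m(md)^{m-j}.$$

*Moments of a wedge product.* Let $\Sigma=\mathbb E(\chi\chi^*)^{\otimes m}$. Arrange the factors of $(\mathbb C^d)^{\otimes jm}$ in a $j\times m$ rectangle. Let $\mathsf a$ be the sum of the row-preserving permutations, and $\mathsf b$ the signed sum of the column-preserving ones.

If $\chi=g_1\wedge\dots\wedge g_j$, the standard isometric embedding gives
$$\chi^{\otimes m}=(j!)^{-m/2}\,\mathsf b\bigotimes_tg_t^{\otimes m}.$$
Wick's formula then gives $\Sigma=(j!)^{-m}\mathsf{bab}$.

We have $\mathsf b^2=(j!)^m\mathsf b$. The Young symmetrizer satisfies $(\mathsf{ab})^2=\mathsf h\,\mathsf{ab}$, where $\mathsf h$ is the product of the hook lengths of the rectangle (Fulton and Harris, 1991, Lemma 4.26 and the hook length formula). Hence $\Sigma^2=\mathsf h\Sigma$, and $\|\Sigma\|\le\mathsf h\le(2m)^{jm}$. Consequently,
$$\mathbb E|\langle T',\chi\chi'^*\rangle|^{2m}=\operatorname{tr}\big((T'^*)^{\otimes m}\,\Sigma\,T'^{\otimes m}\,\Sigma\big)\le(2m)^{2jm}\|T'\|_F^{2m}.$$

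Combining the three steps, the norm of the term is at most
$$4^j(2m)^j\,2^{m/2}(md)^{(m-j)/2}\le12^m(md)^{m/2}(m/d)^{j/2}.\qquad\blacksquare$$

The next lemma transfers this estimate to other distributions. It needs an entropy bound only for a noisy copy of $U$, so the low-order digits of $U$ may be arbitrary.

**Lemma 7.** *Let $U$ be any random $d\times m$ matrix, and let $\Gamma$ be an independent standard Gaussian. Let $\Delta$ be the Kullback–Leibler divergence of the law of $U+\Gamma$ from $\gamma_2$. For every $T$ with $\|T\|_F\le1$,*
$$\mathbb E\ln^+\frac{|\langle T,\rho_{\ge k}(U)\rangle|}{M_k}\le\frac{\Delta+1}{2m}.$$

*Proof.* The polynomial $\psi(U',U'')=\langle T,\rho_{\ge k}(U',U'')\rangle/M_k$ is holomorphic in $U'$ and antiholomorphic in $U''$. Take another independent standard Gaussian $\Gamma'$. The matrices $\Gamma_\pm=\Gamma\pm\Gamma'$ are independent. Hence $(\zeta\Gamma_+,\bar\zeta\Gamma_-)$ has the same law for all $|\zeta|=1$.

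The function $\zeta\mapsto\ln^+|\psi(U+\zeta\Gamma_+,U+\bar\zeta\Gamma_-)|$ is subharmonic. Averaging over the unit circle gives
$$\mathbb E\ln^+|\psi(U,U)|\le\mathbb E\ln^+|\psi(\tilde U+\Gamma',\tilde U-\Gamma')|,\qquad\tilde U=U+\Gamma.$$
Now apply the entropy inequality
$$\mathbb E_\pi\varphi\le\mathrm{KL}(\pi\|\pi_0)+\ln\mathbb E_{\pi_0}e^\varphi\tag{6}$$
to the law $\pi$ of $(\tilde U,\Gamma')$, with $\varphi=2m\ln^+|\psi|$ and with $\pi_0$ the law in Lemma 6. The divergence equals $\Delta$. By that lemma, $\mathbb E_{\pi_0}e^\varphi\le1+\mathbb E_{\pi_0}|\psi|^{2m}\le2$. $\blacksquare$

We will turn such bounds into bounds on a mean by trimming in a single direction.

**Lemma 8.** *Let $\pi$ be a finite measure of mass $|\pi|$, let $\Phi$ be an integrable map into a real Euclidean space, and let $\tau>0$. There are a vector $T$ with $\|T\|\le1$ and a weight $w$ with values in $[0,1]$ such that*
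$$w=1\ \text{ wherever }\langle T,\Phi\rangle\le\tau,\qquad\Big\|\int w\Phi\,d\pi\Big\|\le\tau|\pi|.$$
*They can be chosen to depend measurably on any parameter on which $\pi$ depends measurably.*

*Proof.* We may assume $|\pi|=1$. Let $\varphi$ be the concave function with $\varphi(0)=0$ and $\varphi'(t)=\tau^2/\max\{t,\tau^2\}$. The strongly convex function
$$\theta\mapsto\tfrac12\|\theta\|^2-\int\varphi(\langle\theta,\Phi\rangle)\,d\pi$$
has a unique minimizer $\theta$, which is therefore measurable in the parameter. With $w=\varphi'(\langle\theta,\Phi\rangle)$, optimality gives $\theta=\int w\Phi\,d\pi$. Hence $\|\theta\|^2=\int w\langle\theta,\Phi\rangle\,d\pi\le\tau^2$. Take $T=\theta/\tau$. $\blacksquare$

### A.4 Choosing a scale

Let $\nu$ be the law of $(R,X,Y,P,U,V)$ with density
$$\frac{p_R(X,P)\,q_R(Y,Q)\,F}{\mathbb E[GF]}$$
with respect to the product of counting measure on $[J]$ and $\mu$.

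For $i=1,\dots,L$, put $\alpha_i=2^{-i/2}$ and $\beta_i=s2^{i/2}$. Both are at most one, and their product is $s$. Define
$$\bar X=X-\alpha_iU,\qquad\bar Y=Y-\beta_iV,\qquad\bar P=P-X^*\bar Y,\qquad\mathcal D_i=(R,\bar X,\bar Y,\bar P).$$
Substitution gives
$$\begin{aligned}X&=\bar X+\alpha_iU,&\qquad P&=\bar P+(\bar X+\alpha_iU)^*\bar Y,\\ Y&=\bar Y+\beta_iV,&Q&=\beta_i\bar X^*V-\bar P.\end{aligned}\tag{7}$$
Thus, given $\mathcal D_i$, the input of machine 1 depends only on $U$, and the input of machine 2 depends only on $V$.

**Lemma 9.** *Suppose $\ln J\le m^2L$, and let $\Gamma$ be an independent standard Gaussian. There is an $i$ such that, under $\nu$,*
$$\mathbb E_\nu\mathrm{KL}\big(\operatorname{law}(U+\Gamma\mid\mathcal D_i)\,\|\,\gamma_2\big)+\mathbb E_\nu\mathrm{KL}\big(\operatorname{law}(V+\Gamma\mid\mathcal D_i)\,\|\,\gamma_2\big)\le Cm^2.$$

*Proof.* All differential entropies $\mathrm h$ and mutual informations $\mathrm I$ are taken under $\nu$.

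*Total entropy.* The marginal of $\nu$ without $R$ has density $g=GF/\mathbb E[GF]$ with respect to $\mu$. By the inequalities of Jensen and Hölder, (4) and Lemma 3,
$$\mathbb E_\nu\ln g\le4\ln\|g\|_{4/3}\le4\ln\frac{\|G\|_2\|F\|_4}{\mathbb E[GF]}\le Cm.\tag{8}$$
Under $\mu$, the triple $(X,Y,P)$ is uniform on a set of volume one. It follows that
$$\mathrm h(X,Y,P\mid U,V,R)\ge-Cm-\ln J.$$
For fixed $U,V$, replacing $P$ by $Q$ preserves volume. The supports give $\mathrm h(X,P)\le0$ and $\mathrm h(Y,Q)\le m^2\ln(\pi n^4)$. Since $\ln n\le L$, the chain rule yields
$$\mathrm h(X\mid Y,Q,U,V,R)\ge-Cm^2L,\qquad\mathrm h(Y\mid X,P,U,V,R)\ge-Cm^2L.\tag{9}$$

*Machine 1.* Write $U=U_\parallel+U_\perp$, where $U_\parallel$ is the projection of the columns onto the column space of $V$. Split $\tilde U=U+\Gamma$ in the same way. Let $\mathcal K=(R,Y,Q,V,U_\parallel)$, which does not depend on $i$.

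In the coordinates $(R,X,Y,Q,U,V)$, the density of $\nu$ is the Gaussian density of $(U,V)$ times a function of $(R,X,Y,Q,U^*V)$. Given $\mathcal K$, the matrix $U_\perp$ is therefore standard Gaussian on its subspace and independent of $X$.

By (7), $\mathcal D_i$ is a function of $(\mathcal K,\bar X)$. By convexity of the divergence, the first term in the lemma can only increase if we condition on $(\mathcal K,\bar X)$ instead. It then splits into a parallel and a perpendicular part, and equals
$$m^2\big(\ln2-\tfrac12\big)+\tfrac12\mathbb E_\nu\|U_\parallel\|_F^2+\mathrm I(\tilde U_\perp;\bar X\mid\mathcal K).\tag{10}$$
We have $\mathbb E_\mu\exp(\frac12\|U_\parallel\|_F^2)=2^{m^2}$. So (6) and (8) bound the first two terms of (10) by $Cm^2$.

For the last term, let $e(\alpha)=\mathrm h(X-\alpha U_\perp\mid\mathcal K)$. Conditioning on $\tilde U_\perp$ shifts the mean of $U_\perp$ and halves its variance. Therefore
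$$\mathrm I(\tilde U_\perp;\bar X\mid\mathcal K)=e(\alpha_i)-e(\alpha_i/\sqrt2).$$
These differences telescope over $i$. The Gaussian maximum-entropy bound gives $e(\alpha)\le md\ln(2\pi\mathrm e)$ for $\alpha\le1$, and $md\le m^2L$. Independence and (9) give $e(\alpha)\ge\mathrm h(X\mid\mathcal K)\ge-Cm^2L$. The sum of (10) over $i$ is thus at most $Cm^2L$.

*Machine 2.* Split $V$ along the column space of $U$, and take $\mathcal K=(R,X,P,U,V_\parallel)$. In the coordinates $(R,X,Y,P,U,V)$, the non-Gaussian factor of the density again depends on $U,V$ only through $U^*V$. Also, $\mathcal D_i$ is a function of $(\mathcal K,\bar Y)$. The same computation, with $Y$, $V$, $\beta_i$ and the second bound in (9), bounds the sum of the second terms by $Cm^2L$.

Averaging over the $L$ scales proves the lemma. $\blacksquare$

### A.5 Proof of Theorem 1

Suppose $\ln J\le m^2L$, and let $\mathcal D=\mathcal D_i$ be given by Lemma 9.

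For fixed $U,V$, the change of variables $(X,Y,P)\mapsto(\bar X,\bar Y,\bar P)$ preserves volume. By (7),
$$p_R\,q_R\,d\mu=\pi_1^{\mathcal D}(dU)\,\pi_2^{\mathcal D}(dV)\,d\bar X\,d\bar Y\,d\bar P.\tag{11}$$
Here $\pi_1^{\mathcal D}$ is the standard Gaussian measure multiplied by $p_R(X,P)$ and by the indicator of the support of $(X,P)$. Likewise, $\pi_2^{\mathcal D}$ is the standard Gaussian measure multiplied by $q_R(Y,Q)$ and by the indicator of the support of $Y$.

Let $k=\lceil m/2^{17}\rceil$, so that $k\le m/2^{16}$. For each value of $\mathcal D$, apply Lemma 8 twice in the real space of Hermitian operators:

- to $\pi_1^{\mathcal D}$, with $\Phi=\rho_{\ge k}(U)$ and $\tau_1=C_1^mM_k$;
- to $\pi_2^{\mathcal D}$, with $\Phi=\rho(V)$ and $\tau_2=C_1^mM_0$.

This gives weights $w_1,w_2$ and operators $T_1,T_2$, and the operators depend only on $\mathcal D$.

If $w_1<1$, then $\langle T_1,\rho_{\ge k}(U)\rangle>C_1^mM_k$. Apply Lemma 7 to the conditional law of $U$ given $\mathcal D$ under $\nu$. Lemma 9 and Markov's inequality give
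$$\nu(w_1<1)\le\frac{Cm^2+1}{2m^2\ln C_1}\le\frac14$$
for a large enough absolute constant $C_1$. The same bound holds for $w_2$. Hence $\mathbb E_\nu[w_1w_2]\ge1/2$, that is,
$$\tfrac12\mathbb E[GF]\le\sum_r\int w_1w_2\,F\,p_rq_r\,d\mu.$$

Insert the decomposition (5). The low-degree part contributes at most $\mathbb E[G|F_{<k}|]$. For each $\mathcal D$, the high-degree part factorizes by (11) and contributes
$$\Big\langle\int w_1\,\rho_{\ge k}(U)\,d\pi_1^{\mathcal D},\ \int w_2\,\rho(V)\,d\pi_2^{\mathcal D}\Big\rangle\le\tau_1\tau_2\,|\pi_1^{\mathcal D}|\,|\pi_2^{\mathcal D}|.$$
Summing and integrating over $\mathcal D$, we obtain
$$\tfrac12\mathbb E[GF]\le\mathbb E[G|F_{<k}|]+\tau_1\tau_2\,\mathbb EG.$$

Lemma 3 and $d\ge Km$ give $\tau_1\tau_2\le C_2^mK^{-k/2}\|F\|_2$, where $C_2=6(24C_1)^2$. Now use (4), Cauchy–Schwarz and Lemma 5, and divide by $\|F\|_2^2$:
$$\frac1{16}\le4\sqrt{\frac k{m+1}}+4C_2^mK^{-k/2}\le\frac1{64}+4\big(C_2K^{-2^{-18}}\big)^m.$$
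Since $C_2$ does not depend on $K$, we can fix $K$ with $C_2K^{-2^{-18}}\le1/2$. The right side is then less than $1/16$, a contradiction.

Therefore $\ln J>m^2L$, and Lemma 2 gives
$$B\ge m^2L-n\ln(3/\sqrt\varepsilon).$$
Here $m\ge n/(8K)$ and $L=\lfloor\frac14\log_2\frac1\varepsilon\rfloor$. For large enough $n_0$, the right side is at least $c\,n^2\log(1/\varepsilon)$. $\blacksquare$

## Appendix B. Missing proofs: the algorithm

### B.1 Proof of Lemma 1

We use the following theorem, which combines results of Cheng–Yau and Calabi; see Fox (2015) and Hildebrand (2014).

> Every nonempty open convex cone in $\mathbb R^{N+1}$ that contains no line carries a smooth function $\Phi$ with positive definite Hessian, tending to infinity at the boundary, such that $\det\nabla^2\Phi=e^{2\Phi}$ and $\Phi(tz)=\Phi(z)-(N+1)\ln t$. The metric $g=\nabla^2\Phi$ has nonpositive Ricci curvature.

With indices raised by $g$, the Ricci tensor of a Hessian metric satisfies
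$$4\,\mathrm{Ric}_{jl}=\Phi_{jpq}\Phi_l{}^{pq}-\Phi_{jlp}\Phi^{pq}{}_q.$$
Differentiating $\ln\det\nabla^2\Phi=2\Phi$ gives $\Phi^{pq}{}_q=2\Phi^p$. Homogeneity gives $\Phi^p=-z^p$ and $\Phi_{jlp}z^p=-2g_{jl}$. The subtracted term is therefore $4g_{jl}$, and $\mathrm{Ric}\le0$ reads
$$\|g^{-1/2}D^3\Phi[h]\,g^{-1/2}\|_F^2\le4\,h^\top gh.$$
Homogeneity also gives $\nabla\Phi^\top g^{-1}\nabla\Phi=N+1$.

Apply this to the cone over the given set, and let $\phi(y)=\Phi(y,1)$. Restriction to a subspace increases neither the Frobenius norm of a bilinear form nor the norm of a linear form. $\blacksquare$

### B.2 Proof of Theorem 2

By Lemma 1, each $\phi_i$ is a self-concordant barrier with parameter $N+1$. So $\phi=\phi_1+\phi_2$ is one with parameter $\vartheta$. We use three standard facts about a barrier $\phi$ with parameter $\vartheta$ (Nesterov, 2018, Chapter 5).

**(S1)** If $r=\|h\|_y<1$, then $y+h$ is feasible, and
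$$(1-r)^2\nabla^2\phi(y)\preceq\nabla^2\phi(y+h)\preceq(1-r)^{-2}\nabla^2\phi(y),$$
$$\|\nabla\phi(y+h)-\nabla\phi(y)-\nabla^2\phi(y)h\|_y^*\le r^2/(1-r).$$

**(S2)** If $y'$ is feasible and $\langle\nabla\phi(y),y'-y\rangle\ge0$, then $\|y'-y\|_y\le3\vartheta$.

**(S3)** If $t>0$ and $\|\nabla\phi(y)+t\bar a\|_y^*\le1/10$, then $\langle\bar a,y\rangle$ is within $2\vartheta/t$ of its infimum.

Each $K_i$ contains the open unit ball around $y_0$ and lies in the ball of radius $\sqrt{n+8}$ around $y_0$. By (S1), and by (S2) applied to one of each pair of opposite directions,
$$\nabla^2\phi_i(y)\succeq\frac I{n+8}\ \text{ on }K_i,\qquad\nabla^2\phi_i(y_0)\preceq9(N+1)^2I.\tag{12}$$

**Convergence.** Local norms now refer to $\phi=\phi_1+\phi_2$. We show below that step 1 terminates. After steps 1 and 2, the matrix $H=H_1+H_2$ and the vector $g_k$ satisfy
$$0.9H\preceq\nabla^2\phi(y_k)\preceq1.1H,\qquad\|g_k-\nabla\phi(y_k)\|_{y_k}^*\le0.01.$$

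We claim that $\|\nabla\phi(y_k)+a_k\|_{y_k}^*\le1/10$ for all $k$. This holds for $k=0$, since $a_0=-g_0$. Suppose it holds for $k$. Then $\|g_k+a_k\|_{y_k}^*\le0.11$, so $h=y_{k+1}-y_k$ has $\|h\|_{y_k}\le0.121$. We have
$$\nabla\phi(y_k)+\nabla^2\phi(y_k)h+a_k=(\nabla\phi(y_k)-g_k)+(I-\nabla^2\phi(y_k)H^{-1})(g_k+a_k).$$
Together with (S1), this gives
$$\|\nabla\phi(y_{k+1})+a_k\|_{y_{k+1}}^*\le\frac{0.01+0.011+0.121^2/0.879}{0.879}<\frac1{20}.$$

In particular, $\|a_k\|_{y_{k+1}}^*\le2\sqrt\vartheta$. Multiplying $a_k$ by $1\pm\delta$ therefore changes it by at most $1/20$ in this norm. By (12), the switch to $\eta\bar a/2$ changes it by at most $2\eta\sqrt{n+8}=1/20$. This proves the claim.

By (12) and Lemma 1, $\|a_0\|$ is at most polynomial in $n$. The schedule therefore ends after $k_{\max}=O(\sqrt n\log\frac n\varepsilon)$ steps. The infimum of $t_1+t_2$ over $K_1\cap K_2$ is $f_*$, so (S3) gives $f(\hat x)\le t_1+t_2\le f_*+\varepsilon$.

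**Number of corrections.** For machine $i$, consider the potential
$$\Psi=\operatorname{tr}\big(H_i^{-1}\nabla^2\phi_i(y)\big)-\ln\det\big(H_i^{-1}\nabla^2\phi_i(y)\big)-N\ \ge0.$$
By (12), it starts at $O(n\log n)$.

Since $\mathcal V$ is a $1/4$-net and $E_i$ is symmetric, the vector sent in step 1 satisfies $|v^\top E_iv|\ge\|E_i\|/2>1/20$. Each correction therefore changes $\Psi$ by
$$\sigma\,v^\top E_iv+\sigma-\ln(1+\sigma)\le-0.0025+0.0013<-10^{-3}.$$
In particular, step 1 terminates.

Now consider a Newton step. Put $S_t=\nabla^2\phi_i(y_k+th)$ for $t\in[0,1]$. By (S1), the eigenvalues of $S_t^{1/2}H_i^{-1}S_t^{1/2}$ lie in $[\frac12,\frac32]$, and $h^\top S_th\le1$. Cauchy–Schwarz and Lemma 1 give
$$\frac{d\Psi}{dt}=\big\langle S_t^{1/2}H_i^{-1}S_t^{1/2}-I,\ S_t^{-1/2}\dot S_tS_t^{-1/2}\big\rangle\le\frac{\sqrt N}2\cdot2=\sqrt N.$$
So each Newton step raises $\Psi$ by at most $\sqrt N$. The total number of corrections is thus
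$$O(n\log n+k_{\max}\sqrt n)=O\big(n\log\tfrac n\varepsilon\big).$$

**Number of bits.** A correction consists of an element of $\mathcal V$, a sign and a continuation flag, so it takes $O(n)$ bits. The vector rounded in step 2 has norm $O(\sqrt n)$, so it takes $O(n\log(2n))$ bits. Each machine sends all its data for one iteration in a single message. The algorithm therefore uses $O(k_{\max})$ rounds, and its total cost is
$$O\big(n^2\log\tfrac n\varepsilon+k_{\max}\,n\log(2n)\big)=O\big(n^2\log\tfrac n\varepsilon\big).\qquad\blacksquare$$
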